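\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{float}
\usepackage{hyperref}
\newfloat{algorithm}{t}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\op}{\mathrm{op}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\del}{\delta_{\mathrm{ell}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Heavy Tails in High-Dimensional Spectral Inference:\\
Gaussian Calibration and a Sharp Deficiency Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

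\begin{document}
\maketitle

\begin{abstract}
Tests and intervals for the spectrum of a large covariance matrix are often derived
for Gaussian data and then applied to returns with heavy tails and changing volatility.
We determine how many observations this mismatch costs when the dimension $N$ and the
window length $M$ satisfy $N/M\to c\in(0,1)$.
A window of $M$ centered elliptical returns, with arbitrary radii and an arbitrary
unknown scatter matrix, can be converted with vanishing total variation error into
$M-k$ Gaussian observations, known up to a common scale, if and only if
$k=M^{1-o(1)}$.
At $k=M^{1-\gamma}$ the smallest limiting error is $\exp\{-\Theta(1/\gamma)\}$ as
$\gamma\downarrow0$.
The lower bound covers every conversion rule and holds even for Student returns with
known degrees of freedom, although Fisher information puts the cost at a bounded
number of observations.
The upper bound comes from an explicit randomized correction of Tyler's estimator.
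At a cost of $o(M)$ observations it carries every scale-invariant Gaussian procedure
over to the whole elliptical family. In particular, it gives asymptotically exact
absorption-ratio intervals in the spiked model without moment conditions.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\label{sec:intro}

A risk monitor summarizes a window of returns through the spectrum of its covariance
matrix. The absorption ratio \citep{Kritzman2011}, the spectral entropy and the
dominant eigenspace are all unchanged when the covariance is multiplied by a constant,
and their sampling theory is most complete for Gaussian data. A more realistic model
gives each observation its own volatility, which leads to the elliptical family. In
fixed dimension this does little harm, because one kurtosis factor corrects the limit
law of every smooth scale-invariant functional \citep{Tyler1983,ShapiroBrowne1987}.
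\citet{Koman2026} proves that no other functionals have this immunity. He also finds
by simulation that the correction falls short once the dimension $N$ is comparable to
the window length $M$, and leaves calibrated inference in that regime open.

Behind this problem lies the question of how much Gaussian theory survives heavy tails.
Following \citet{LeCam1964,LeCam1974}, we pose it for all procedures at once. Can $M$
elliptical observations be transformed, without knowledge of the covariance or the
volatilities, into something that no test can distinguish from $M-k$ Gaussian
observations known up to scale? If so, every scale-invariant Gaussian estimator, test
and confidence set keeps its guarantees. The smallest such $k$ is the price of heavy
tails.

A local calculation suggests that the price is negligible. The direction of an
elliptical vector carries the fraction $N/(N+2)$ of the Gaussian Fisher information
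about the covariance up to scale \citep{Tyler1987a,Tyler1987b}. This amounts to a loss
of $2M/(N+2)$ observations, which stays bounded when $N/M\to c\in(0,1)$.

We show that the true price is almost linear in $M$. Conversion with vanishing error is
possible exactly when $k=M^{1-o(1)}$ (Theorem~\ref{thm:main}). A small fixed error
$\varepsilon$ requires, and is attained with,
\[
  k=M^{1-\Theta(1/\log(1/\varepsilon))}
\]
observations (Corollary~\ref{cor:threshold}). Heavy tails therefore cost only a
vanishing fraction of the window, whatever the covariance and the volatility process.
Yet there are decision problems in which $M$ Student observations are strictly worse
than $M-M^{0.99}$ Gaussian ones.

Both directions come from one mechanism. The Gaussian radii cannot be recovered to
better than relative order $M^{-1/2}$, and this spreads a positive fraction of the
eigenvalues of a certain residual matrix by the same order. Discarding $k$
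observations creates a separate cluster of $k$ residual eigenvalues, of width
$\sqrt{k/M}$. Rearranging that cluster can hide the spread from polynomials of low
degree, and this gives our conversion rule. It cannot hide the spread from a
nonnegative polynomial that is flat on the cluster, and this gives the lower bound.
When $k=M^{1-\gamma}$, the degree that separates the two cases is of order $1/\gamma$.

Section~\ref{sec:setting} defines the model and the conversion procedure.
Section~\ref{sec:main} states the threshold and relates it to earlier work.
Sections~\ref{sec:upper} and~\ref{sec:lower} establish its two sides.
Section~\ref{sec:inference} derives calibrated inference for spectral functionals, and
Section~\ref{sec:discussion} discusses what remains open. The longer proofs are in
Appendix~\ref{app:proofs}.

\section{Setting and notation}
\label{sec:setting}

The window consists of
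\begin{equation}
  r_t=\xi_t\,\Sigma^{1/2}u_t\in\R^N,\qquad t=1,\ldots,M,
  \label{eq:model}
\end{equation}
where $\Sigma$ is positive definite and the $u_t$ are independent and uniform on the
unit sphere. The radii $\xi_t>0$ are arbitrary. They need have no moments and may
depend on each other and on all the $u_t$, so volatility clustering is allowed. Limits
are taken as $M\to\infty$ with $N/M\to c\in(0,1)$. The letter $C$ denotes constants
that depend only on $c$, while $C_d$ may also depend on an integer $d$.

The \emph{shape} of a positive definite matrix is $\sh(A)=NA/\tr A$, and $\mathcal S$
is the set of shapes. Write $W_N(m,\Sigma)$ for the Wishart law, $G_{m,\Sigma}$ for the
law of its shape, and $G_m=G_{m,I}$. Observing $\Theta\sim G_{m,\Sigma}$ is equivalent
to observing $m$ Gaussian vectors up to a common scale. Indeed, if $U$ is an
independent uniform $N\times m$ matrix with orthonormal rows, then
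\begin{equation}
  \Theta^{1/2}U\overset{d}{=}\sqrt N\,X/\|X\|_F,
  \qquad X=(x_1,\ldots,x_m),\quad x_t\overset{iid}{\sim}N(0,\Sigma).
  \label{eq:pseudo}
\end{equation}
The scale has to be excluded because \eqref{eq:model} does not identify it.

\paragraph{Deficiencies.}
A \emph{conversion rule} $\mathcal A$ is any randomized map from windows to
$\mathcal S$. For $0\le k\le M-N$, put
\[
  \del(M,k)=\inf_{\mathcal A}\,\sup_{\Sigma,\,\xi}\,
  \TV\bigl(\mathrm{Law}\,\mathcal A(r_1,\ldots,r_M),\,G_{M-k,\Sigma}\bigr).
\]
Let $\delta_\nu(M,k)$ be the same quantity when the $r_t$ are known to be i.i.d.\
multivariate Student with $\nu$ degrees of freedom, so that the supremum is over
$\Sigma$ alone. These are Le Cam deficiencies, and $\delta_\nu\le\del$. Both are
nonincreasing in $k$, as one sees by deleting columns in \eqref{eq:pseudo}. We write
$m=M-k$.

\subsection{Conversion procedure}
\label{sec:algorithm}

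Tyler's estimator \citep{Tyler1987a} is the solution $T\in\mathcal S$ of
\begin{equation}
  T=\frac NM\sum_{t=1}^M\frac{r_tr_t^\top}{r_t^\top T^{-1}r_t}.
  \label{eq:tyler}
\end{equation}
It exists and is unique when $M>N$ and the data are in general position
\citep{KentTyler1988}. It does not depend on the radii and is equivariant, up to
scale, under invertible linear maps.

A \emph{Haar corner} is an $N\times k$ block $V$ of a uniform $M\times M$ orthogonal
matrix. We attach to it the $k\times k$ matrix
\[
  F(V)=V^\top V(I_k-V^\top V)^{-1}.
\]
If $S\sim W_N(M,\Sigma)$ is independent of $V$, then
$S^{1/2}(I-VV^\top)S^{1/2}\sim W_N(M-k,\Sigma)$; this is the classical beta thinning
\citep{Uhlig1994}. Algorithm~\ref{alg:convert} applies the thinning to Tyler's
estimator after reweighting the law of $V$.

\begin{algorithm}[!ht]
\caption{Conversion of an elliptical window.}
\label{alg:convert}
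\hrule\smallskip
\noindent\textbf{Input:} returns $r_1,\ldots,r_M$; number $k$ of observations to give
up; degree $d$.
\smallskip\hrule
\begin{enumerate}\setlength{\itemsep}{2pt}
  \item Compute $T$ from \eqref{eq:tyler}.
  \item Form the bounded function $f$ of \eqref{eq:f}, which does not involve the data.
  \item Independently of the data, draw $V$ with density proportional to
  $\exp\{\tr f(F(V))\}$ with respect to the law of a Haar corner.
\end{enumerate}
\hrule\smallskip
\noindent\textbf{Output:} $\Theta=\sh\bigl(T^{1/2}(I-VV^\top)T^{1/2}\bigr)$.
\smallskip\hrule
\end{algorithm}

\section{The cost of heavy tails}
\label{sec:main}

\begin{theorem}[Deficiency of elliptical sampling]
\label{thm:main}
Let $N/M\to c\in(0,1)$ and $0<\nu=\nu_M\le M$. There is a constant $C$, depending only
on $c$, such that for every $\gamma\in(0,1]$ and $k=\lceil M^{1-\gamma}\rceil$,
\begin{equation}
  e^{-C/\gamma}\;\le\;\liminf_{M\to\infty}\delta_\nu(M,k)
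  \;\le\;\limsup_{M\to\infty}\del(M,k)\;\le\;Ce^{-1/(C\gamma)}.
  \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. For $\gamma\le1/4$ the upper bound is
Proposition~\ref{prop:thin} with $d=\lfloor1/(4\gamma)\rfloor$. For $\gamma>1/4$ it is
trivial once $C$ is large.
\end{proof}

\begin{corollary}[Threshold]
\label{cor:threshold}
Let $\delta$ be either deficiency. For any sequence $0\le k\le M-N$,
\[
  \delta(M,k)\to0\quad\Longleftrightarrow\quad k=M^{1-o(1)}.
\]
For every sufficiently small $\varepsilon>0$ and all large $M$, the least $k$ with
$\delta(M,k)\le\varepsilon$ lies between $M^{1-C/\log(1/\varepsilon)}$ and
$M^{1-1/(C\log(1/\varepsilon))}$.
\end{corollary}

\begin{proof}
If $k=M^{1-o(1)}$, monotonicity lets us use the upper bound in \eqref{eq:main} for
every $\gamma$. Otherwise $k\le M^{1-\gamma}$ infinitely often for some $\gamma>0$, and
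the lower bound applies along that subsequence. For the second claim take
$\gamma=2C/\log(1/\varepsilon)$ in the lower bound and
$\gamma=1/(2C\log(1/\varepsilon))$ in the upper bound, then enlarge $C$.
\end{proof}

The threshold is the same whether the radial law is known or completely unknown. It is
also the same for $\nu=M$, where the excess kurtosis is only of order $1/M$.

Earlier high-dimensional work on elliptical data compares matrices in norm or treats
one class of statistics at a time. Random radii change even the limiting spectrum of
the sample covariance \citep{ElKaroui2009}. \citet{ZhangChengSinger2016} show that
Tyler's estimator is within $O_p(\sqrt{\log M/M})$ of a Wishart matrix in operator
norm. That is the closest earlier result, and we use their estimate of Tyler's
weights. It transfers first-order limits, but its error is as large as the
fluctuations that an interval must capture. \citet{DraskovicPascal2018} argue in fixed
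dimension for a Wishart approximation to $M$-estimators. Limit theorems for linear
spectral statistics of Tyler's estimator are reviewed by \citet{Elmerraji2026}, and
tests for spiked eigenstructure under elliptical laws are given by
\citet{WangYangHan2026} and \citet{XuWenFeng2026}.

Measuring information in additional observations goes back to \citet{LeCam1974} and
\citet{Mammen1986}. Recent work in this spirit includes sample amplification
\citep{Axelrod2024} and explicit reductions between models \citep{Lou2024}. To our
knowledge, neither side of \eqref{eq:main} appears in this literature.

\section{Conversion to a Gaussian window}
\label{sec:upper}

We first identify the discrepancy between Tyler's estimator and a Wishart shape, and
then design a thinning that cancels it.

\subsection{The law of Tyler's estimator}
\label{sec:tyler}

The set $\mathcal S$ is open in an affine hyperplane, so gradients of functions on it
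are traceless symmetric matrices. The law $G_m$ has Lebesgue density proportional to
$(\det\Theta)^{(m-N-1)/2}$. Put
\[
  \lambda_-=\tfrac12(1-\sqrt c)^2,\qquad \lambda_+=2(1+\sqrt c)^2,\qquad
  \mathcal K=\{\Theta\in\mathcal S:\lambda_-I\preceq\Theta\preceq\lambda_+I\}.
\]
Let $\pi_{m,b}$ be the probability law on $\mathcal K$ with density proportional to
$\exp(b\tr\Theta^2)$ with respect to $G_m$. The next lemma shows that a comparison in
total variation requires the score only to leading order.

\begin{lemma}[Score criterion]
\label{lem:score}
Fix $b\ge0$ and let $m/M\to1$. Suppose $\mu$ has density proportional to $e^\Psi$ with
respect to $G_m$, where $\Psi$ is continuously differentiable, and
$\mu(\mathcal K)\ge1/2$. Then for large $M$,
\[
  \TV(\mu,\pi_{m,b})\le\mu(\mathcal K^c)
  +C\Bigl(\frac1N\int_{\mathcal K}\|\nabla\Psi(\Theta)-2b(\Theta-I)\|_F^2\,d\mu\Bigr)^{1/2}.
\]
\end{lemma}

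\begin{proof}
On the convex set $\mathcal K$, the negative log-density of $\pi_{m,b}$ has Hessian at
least $(m-N-1)/(2\lambda_+^2)-2b\ge N/C$. By the logarithmic Sobolev inequality for
strongly log-concave laws \citep{BobkovLedoux2000}, the relative entropy of
$\mu(\cdot\mid\mathcal K)$ with respect to $\pi_{m,b}$ is at most $C/N$ times the
displayed integral. Pinsker's inequality completes the proof.
\end{proof}

\begin{proposition}[Tyler's estimator is a tilted Wishart shape]
\label{prop:tyler}
Let $\Sigma=I$ and $\tau=1/\{2c(1-c)\}$. Then
$\TV(\mathrm{Law}\,T,\,\pi_{M,\tau})\to0$.
\end{proposition}

\noindent\textit{Proof.} Appendix~\ref{app:tyler} (an exact density, followed by
integration by parts over the orthogonal group).

\subsection{Cancelling the tilt by thinning}
\label{sec:thin}

After ordinary thinning the tilt is still present, as a term $2\tau\Theta$ in the
score. Weighting the corner by $\exp\{\beta\tr F^j\}$ adds to the score a polynomial in
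$\Theta^{-1}$. We choose the weights so that these polynomials approximate
$-2\tau\Theta$.

Fix a smooth compactly supported function $\chi:[0,\infty)\to[0,1]$ that equals one on
$[0,\,10+2\lambda_++18/\lambda_-]$. Put $f_j(x)=x^j\chi(x)$ and
$\mu_j=k^{-1}\E\tr f_j(F(V))$, with $V$ a Haar corner. Define
\begin{equation}
  P_0=1,\qquad
  P_j(z)=z\Bigl\{P_{j-1}(z)+\sum_{l=1}^{j-1}\mu_lP_{j-1-l}(z)\Bigr\}.
  \label{eq:P}
\end{equation}
For $1\le j\le d$, the polynomial $P_j$ is monic of degree $j$, vanishes at zero, and
has coefficients bounded by $C_d$.

Let $\mathcal I=[1/(2\lambda_+),\,2/\lambda_-]$. Let $h_d(y)$ be $y$ times the Taylor
polynomial of degree $d-1$ of $2\tau y^{-3}$ at the midpoint of $\mathcal I$. That
series converges geometrically on $\mathcal I$, so
\begin{equation}
  \sup_{y\in\mathcal I}\,\bigl|y\,h_d(y)-2\tau/y\bigr|\le Ce^{-d/C}.
  \label{eq:approx}
\end{equation}
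With $\phi=k/M$, define $\beta_1,\ldots,\beta_d$ and $f$ by
\begin{equation}
  \sum_{j=1}^d j\beta_jP_j(\phi y)=h_d(y),\qquad f=\sum_{j=1}^d\beta_jf_j.
  \label{eq:f}
\end{equation}
In the variable $z=\phi y$ this is a triangular system with unit diagonal. It has a
unique solution, and $|\beta_j|\le C_d\phi^{-d}$.

\begin{proposition}[Accuracy of the conversion]
\label{prop:thin}
Fix $\gamma>0$ and an integer $d\ge1$ with $\gamma d\le1/4$, and let
$k=\lceil M^{1-\gamma}\rceil$. The output of Algorithm~\ref{alg:convert} satisfies
\[
  \limsup_{M\to\infty}\,\sup_{\Sigma,\,\xi}\,
  \TV(\mathrm{Law}\,\Theta,\,G_{M-k,\Sigma})\le Ce^{-d/C}.
\]
\end{proposition}

\noindent\textit{Proof.} Appendix~\ref{app:thin} (both tilts are placed on one Gaussian
matrix, and their contributions to the score cancel).

\section{A lower bound for every conversion rule}
\label{sec:lower}

We construct a prior and a bounded loss under which no rule can imitate $M-k$ Gaussian
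observations. Throughout this section $k=\lceil M^{1-\gamma}\rceil$ and $0<\nu\le M$.

\subsection{The residual matrix}
\label{sec:residual}

Draw $\Omega=\Sigma^{-1}$ so that $M\Omega\sim W_N(M,I)$. Given $\Sigma$, let
$x_1,\ldots,x_M$ be i.i.d.\ $N(0,\Sigma)$, and set $r_t=x_t\sqrt{\nu/\omega_t}$ with
independent $\omega_t\sim\chi^2_\nu$. The $r_t$ are then Student returns. Put
\[
  W=\frac1M\sum_{t\le M}x_tx_t^\top,\qquad W_1=\frac1M\sum_{t\le m}x_tx_t^\top.
\]
Let $\Theta$ be the output of any rule applied to the $r_t$, and let
$\Theta^0=\sh(W_1)$. The worst-case error of the rule is at least the total variation
distance between $(\Omega,\Theta)$ and $(\Omega,\Theta^0)$.

For $A\in\mathcal S$, let $\widetilde A$ be the positive multiple of $A$ whose
log-determinant equals the constant $\E\log\det W_1$. Define
\[
  B(A)=(I+W)^{-1/2}(I+\widetilde A)(I+W)^{-1/2},\qquad
  S_*=\tfrac12(I+W)^{1/2}\,\Omega\,(I+W)^{1/2}.
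\]
We call $B(A)$ the residual of $A$. Given the $x_t$, the $\omega_t$ and $\Theta$, the
density of $\Omega$ is proportional to
$(\det\Omega)^{(2M-N-1)/2}\exp\{-\frac M2\tr\Omega(I+W)\}$. Hence
\begin{equation}
  2MS_*\sim W_N(2M,I),\quad\text{independently of }B(\Theta)\text{ and }B(\Theta^0).
  \label{eq:indep}
\end{equation}
The matrix $\frac12\Omega(I+\widetilde A)$ is a function of $(\Omega,A)$ and is similar
to $S_*B(A)$. A test can therefore observe the eigenvalues of a sample covariance
matrix whose population covariance is the residual.

The two residuals have different spectra. Write $b_*=1-N/(2M)$.

\begin{lemma}[Gaussian data leave two clusters]
\label{lem:clusters}
The matrix $B(\Theta^0)$ has $N-k$ eigenvalues within $O_p(1/M)$ of $1$ and $k$
eigenvalues within $O_p(\sqrt{k/M})$ of $b_*$, uniformly over the eigenvalues.
\end{lemma}

\begin{lemma}[Every rule leaves a spread]
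\label{lem:spread}
There is $\epsilon=\epsilon(c)\in(0,1)$ such that, with probability tending to one
uniformly over rules, at least $\epsilon M$ eigenvalues of $B(\Theta)$ lie at distance
at least $\epsilon M^{-1/2}$ from $1$.
\end{lemma}

\noindent\textit{Proofs.} Appendices~\ref{app:clusters} and~\ref{app:spread}.

\subsection{Detecting the spread with a polynomial}
\label{sec:detect}

Traces of polynomials in the residual can be estimated with bounded variance. We use
the cycle statistics of \citet{KongValiant2017}, summed over all cycles so that the
variance grows only exponentially with the degree.

\begin{lemma}[Unbiased trace estimation]
\label{lem:cycles}
Let $p$ be a polynomial of degree at most $n_0\ge1$ whose coefficients have absolute
sum at most $2^{n_0}$. There is a function $\widehat p$ of the spectrum of $S_*B$, not
otherwise depending on $B$, such that for all $M$ large in terms of $n_0$ and every
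fixed $0\prec B\preceq48I$,
\[
  \E\,\widehat p=\tr p(B),\qquad \mathrm{Var}\,\widehat p\le C^{n_0}.
\]
\end{lemma}

\noindent\textit{Proof.} Appendix~\ref{app:cycles}.

\begin{proposition}[Lower bound]
\label{prop:lower}
For every $\gamma\in(0,1]$, $\liminf_M\delta_\nu(M,k)\ge e^{-C/\gamma}$.
\end{proposition}

\begin{proof}
Take $d=\lceil1/\gamma\rceil$ and the nonnegative polynomial
\[
  p(b)=(b-1)^2(b-b_*)^{2d}.
\]
Lemma~\ref{lem:clusters} gives
\begin{equation}
  \tr p(B(\Theta^0))=O_p\bigl(M^{-1}+k(k/M)^d\bigr)=o_p(1).
  \label{eq:small}
\end{equation}

Put $g=c/5$, $\epsilon_0=g\epsilon/6$ and $\eta=\epsilon^3g^{2d}/2$. We claim that for
large $M$, any $B$ with the spread of Lemma~\ref{lem:spread} satisfies
\begin{equation}
  \tr B\ge N-2\epsilon_0M\quad\Longrightarrow\quad\tr p(B)\ge\eta.
  \label{eq:large}
\end{equation}
Since $\eta<1$, we may assume $\tr p(B)\le1$. Let $n_*$ be the number of eigenvalues
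within $g$ of $b_*$. Each of them is below $1-g$, because $1-b_*\ge2g$. The other
eigenvalues satisfy $\sum(b-1)^2\le g^{-2d}$. By Cauchy--Schwarz,
\[
  -2\epsilon_0M\le\tr B-N\le-gn_*+\sqrt N\,g^{-d},
\]
so $n_*\le3\epsilon_0M/g=\epsilon M/2$. At least $\epsilon M/2$ eigenvalues therefore
have both $|b-1|\ge\epsilon M^{-1/2}$ and $|b-b_*|\ge g$. This proves \eqref{eq:large}.

Let $v\le C^d$ be the variance bound of Lemma~\ref{lem:cycles} for $p$, and set
$L=4(v+1)/\eta$. Write $[x]_L$ for $x$ clipped to $[-L,L]$. This map is nondecreasing
and satisfies $|[x]_L-x|\le x^2/L$. Define a loss $\mathcal L(\Omega,A)$ from the
spectrum of $\frac12\Omega(I+\widetilde A)$ as follows. It equals $L$ if the largest
eigenvalue exceeds $4$ or the trace is below $N-\epsilon_0M$. Otherwise it equals
$[\widehat p\,]_L$.

We evaluate the loss conditionally on the residual, using \eqref{eq:indep}. With
probability tending to one, $\frac1{12}I\preceq S_*\preceq3I$. For $B\preceq48I$, the
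variable $\tr(S_*B)$ has mean $\tr B$ and variance $\tr(B^2)/M\le48^2$.

For $A=\Theta^0$, Lemma~\ref{lem:clusters} shows that $\mathcal L=[\widehat p\,]_L$ with
probability tending to one. Together with \eqref{eq:small}, this gives
\[
  \limsup_M\E\,\mathcal L(\Omega,\Theta^0)\le v/L\le\eta/4.
\]

For $A=\Theta$, condition on a residual $B$ with the spread of
Lemma~\ref{lem:spread}. If $\|B\|_\op>48$ or $\tr B<N-2\epsilon_0M$, the loss equals
$L$ with conditional probability $1-o(1)$, uniformly in $B$. In the remaining case
\eqref{eq:large} gives
$\mathcal L\ge[\widehat p\,]_L\ge[\eta+\widehat p-\tr p(B)]_L$, whose conditional mean
is at least $\eta-(v+1)/L$. Thus
\[
  \liminf_M\E\,\mathcal L(\Omega,\Theta)\ge3\eta/4,
\]
uniformly over rules. Since $|\mathcal L|\le L$, the limiting total variation distance
is at least $\eta/(4L)=\eta^2/\{16(v+1)\}\ge e^{-Cd}$. Finally, $d\le2/\gamma$.
\end{proof}

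The pairing of polynomial approximation on one side with moment constraints on the
other is familiar from the estimation of nonsmooth functionals \citep{CaiLow2011}.
Here the usable degree is set by the width of the cluster at $b_*$.

\section{Calibrated inference for the spectral functionals}
\label{sec:inference}

Run Algorithm~\ref{alg:convert} with $\gamma=1/(4d)$, and let $d$ increase to infinity
slowly enough with $M$. A diagonal argument in Proposition~\ref{prop:thin} then gives
\begin{equation}
  m/M\to1,\qquad
  \sup_{\Sigma,\,\xi}\TV(\mathrm{Law}\,\Theta,\,G_{m,\Sigma})\to0.
  \label{eq:conv}
\end{equation}
In this section $\Theta$ denotes that output.

\subsection{Transfer of Gaussian procedures}

\begin{corollary}[Immunity in high dimensions]
\label{cor:transfer}
When applied to $\Theta$, any scale-invariant procedure based on the sample covariance
of $m$ Gaussian observations keeps its size, power, coverage and risk under any
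$[0,1]$-valued loss, up to $o(1)$. The error is uniform over procedures, $\Sigma$ and
the radii. For any set of scatter matrices and any such loss, the minimax risks
$\mathcal R^{\mathrm{ell}}_M$ under \eqref{eq:model} and $\mathcal R^{\mathrm G}_m$
under $G_{m,\Sigma}$ satisfy
\[
  \mathcal R^{\mathrm G}_M\le\mathcal R^{\mathrm{ell}}_M\le\mathcal R^{\mathrm G}_m+o(1).
\]
\end{corollary}

\begin{proof}
The left inequality holds because \eqref{eq:pseudo} with $m=M$ is an instance of
\eqref{eq:model}. The other claims follow from \eqref{eq:conv}.
\end{proof}

No eigengap or bound on the condition number of $\Sigma$ is involved. The corollary
covers outlying eigenvalues, edge eigenvalues, eigenprojectors, and bulk functionals
such as the spectral entropy. Converting two windows separately also transfers the
Gaussian law of projector movement between disjoint windows, under the null and under
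every alternative.

\subsection{Confidence intervals for the absorption ratio}

Let $\AR_K(\Sigma)=\sum_{i\le K}\lambda_i(\Sigma)/\tr\Sigma$. Consider the spiked model
of \citet{Koman2026}, in which $\Sigma/\sigma^2$ has fixed eigenvalues
$\ell_1>\cdots>\ell_{K'}>1+\sqrt c$ and all other eigenvalues equal to one, with
$K\le K'$. Put $\psi(\ell)=\ell+(N/m)\,\ell/(\ell-1)$ and
$\widehat\ell_i=\psi^{-1}(\lambda_i(\Theta))$, using the branch above $1+\sqrt{N/m}$.
These estimates are defined with probability tending to one.

\begin{corollary}[Absorption-ratio interval]
\label{cor:ar}
Uniformly over the radii in \eqref{eq:model}, the interval
\[
  \frac1N\sum_{i\le K}\widehat\ell_i\;\pm\;\frac{z_{1-\alpha/2}}{N}
  \Bigl(\frac2m\sum_{i\le K}\frac{\widehat\ell_i^{\,2}}{\psi'(\widehat\ell_i)}\Bigr)^{1/2}
\]
covers $\AR_K(\Sigma)$ with probability tending to $1-\alpha$. Its length is
asymptotically that of the same interval computed from $M$ Gaussian observations.
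\end{corollary}

\begin{proof}
By \eqref{eq:conv} we may take $\Theta=\sh(S)$, where $S$ is a Gaussian sample
covariance based on $m$ observations. The variables
$\sqrt m\{\lambda_i(S)/\sigma^2-\psi(\ell_i)\}/\{2\ell_i^2\psi'(\ell_i)\}^{1/2}$,
$i\le K$, converge jointly to independent standard normals
\citep{Paul2007,BaiYao2008,WangSuYao2014}. Moreover
$\tr S/(N\sigma^2)=1+O_p(1/N)$ and $N\AR_K(\Sigma)=\sum_{i\le K}\ell_i+O(1/N)$. The
delta method gives the coverage, and $m/M\to1$ gives the length.
\end{proof}

For centered returns this answers the calibration question left open by
\citet{Koman2026}. The interval needs no estimate of kurtosis.

\section{Discussion}
\label{sec:discussion}

In the proportional regime with $N<M$, scale-invariant inference is immune to
elliptical tails in a strong sense. One transformation of the window restores every
Gaussian guarantee while giving up a vanishing fraction of the data. That fraction
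cannot vanish at any polynomial rate. Fisher information does not reveal the
obstruction, which consists of errors of order $M^{-1/2}$ in order $M$ directions at
once.

\paragraph{Limitations and open problems.}
Theorem~\ref{thm:main} concerns all procedures simultaneously, and a particular
statistic may be calibrated at a much smaller cost. The constants in the two exponents
of \eqref{eq:main} do not match, and we have not determined the exact limiting
deficiency. The results are asymptotic and assume a known center and $c<1$. We report
no simulations and do not analyze the running time of step~3 of
Algorithm~\ref{alg:convert}. The conversion is randomized and discards the time order
within a window, so it does not give the joint law of overlapping windows.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Standard estimates}
\label{app:tools}

We use three published facts.
\begin{enumerate}
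\item[(F1)] The singular values of a standard Gaussian $n_1\times n_2$ matrix, with
$n_1\le n_2$, lie within $\sqrt{n_1}+t$ of $\sqrt{n_2}$ with probability at least
$1-2e^{-t^2/2}$ \citep[Theorem~II.13]{DavidsonSzarek2001}.
\item[(F2)] If $h$ is $L$-Lipschitz in Frobenius norm, then $\log\E e^{s(h-\E h)}$ is at
most $s^2L^2/2$ under a standard Gaussian law, and at most $Cs^2L^2/n$ under Haar
measure on $SO(n)$ \citep[Chapter~5]{Meckes2019}.
\item[(F3)] Let $x_1,\ldots,x_M$ be i.i.d.\ $N(0,I)$, with Tyler estimator $T$. Let
$w_t\propto1/(x_t^\top T^{-1}x_t)$ be normalized to have average one. Then
$\PP(\max_t|w_t-1|>s)\le CMe^{-Ms^2/C}$ for $0<s<1/C$
\citep[Lemmas~2.1 and~2.2 and equation~(15)]{ZhangChengSinger2016}.
\end{enumerate}
A Haar corner, and a Haar conjugate of a symmetric matrix, have the same law under
$O(n)$ as under $SO(n)$, so (F2) applies to both. For an $n\times n$ matrix write
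$\langle A\rangle=n^{-1}\tr A$.

\begin{lemma}[Uniform decoupling]
\label{lem:haar}
Fix $b\ge1$. Let $A,J,H$ be symmetric $n\times n$ matrices that depend affinely on a
parameter in a cube $[-1,1]^l$, $l\le bn$, and have operator norms at most $b$ there.
Let $O$ be Haar orthogonal and $A_O=OAO^\top$. For $n$ large in terms of $b$, with
probability at least $1-\exp(-n^{4/3})$, simultaneously over the cube,
\[
  \bigl|\langle JA_OHA_O\rangle-\langle A\rangle^2\langle JH\rangle
  -(\langle A^2\rangle-\langle A\rangle^2)\langle J\rangle\langle H\rangle\bigr|
  \le n^{-1/4}.
\]
\end{lemma}

\begin{proof}
Orthogonal invariance of the traceless matrix $A'=A_O-\langle A\rangle I$ gives
\[
  \E A'_{ij}A'_{i'j'}=\frac{\tr(A'^2)}{(n-1)(n+2)}
  \Bigl(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}-\frac2n\delta_{ij}\delta_{i'j'}\Bigr).
\]
The expression inside the absolute value therefore has mean $O(1/n)$. It is
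$4b^4n^{-1/2}$-Lipschitz in $O$. By (F2), its modulus exceeds $n^{-1/4}/2$ with
probability at most $2\exp(-n^{3/2}/C_b)$. Take a union bound over a grid of mesh
$1/n$, which has at most $(2n+1)^{bn}$ points. Moving to the nearest grid point changes
each matrix by at most $b/n$ in operator norm, and the expression by $O(1/n)$.
\end{proof}

\subsection[The law of Tyler's estimator]{The law of Tyler's estimator (Proposition~\ref{prop:tyler})}
\label{app:tyler}

We compute the score of $T$ exactly, find its leading term, and apply
Lemma~\ref{lem:score}. Put
\[
  a_t=\frac{T^{-1/2}u_t}{\|T^{-1/2}u_t\|},\qquad
  q_t=a_t^\top Ta_t=\frac1{u_t^\top T^{-1}u_t},\qquad
  e_t=\frac1{q_t}-1,\qquad
  \Gamma=\sum_te_ta_ta_t^\top.
\]
Equation \eqref{eq:tyler} gives
\begin{equation}
  \sum_ta_ta_t^\top=\frac MNI,\qquad\sum_tq_t=M,\qquad\sum_te_t=\sum_tq_te_t^2.
  \label{eq:frame}
\end{equation}
A \emph{frame} is a tuple $a=(a_t)$ of unit vectors satisfying the first identity.

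\emph{(i) Exact density.}
We show that, for some rotation-invariant probability law $\Lambda$ on frames,
\begin{equation}
  \mathrm{Law}(T,a)\;\propto\;\prod_tq_t^{-N/2}\;G_M(dT)\,\Lambda(da).
  \label{eq:joint}
\end{equation}
This is an instance of the conditional law of a maximum likelihood estimator in a
transformation model \citep{BarndorffNielsen1983}.

The group $\{h:|\det h|=1\}$ acts on the sphere by $u\mapsto hu/\|hu\|$, with Jacobian
$\|hu\|^{-N}$. It sends $\bar T=T/(\det T)^{1/N}$ to $h\bar Th^\top$. The measure
\[
  \mathfrak m(du)=\prod_t(u_t^\top\bar T^{-1}u_t)^{-N/2}\,du_t
\]
is therefore invariant. Adjoin a Haar orthogonal matrix $O$, and push the product
measure forward to $(h,a')=(\bar T^{1/2}O,O^\top a)$. The image is finite when $h$ is
restricted to a compact set. It is invariant under left multiplication of $h$, since
two square roots of the same matrix differ by an orthogonal factor, which $O$ absorbs.
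By uniqueness of Haar measure it has the form $dh\,\Lambda(da')$. It is also invariant
under $(h,a')\mapsto(hO',O'^\top a')$ for orthogonal $O'$, so $\Lambda$ is
rotation-invariant.

Under $\mathfrak m$, the pair $(\bar T,a)=(hh^\top,Oa')$ thus follows the product of
$\Lambda$ and the invariant measure on positive definite matrices of determinant one.
In the coordinate $T\in\mathcal S$ the latter is $(\det T)^{-(N+1)/2}dT$. Multiplying by
$du/d\mathfrak m=(\det T)^{M/2}\prod_tq_t^{-N/2}$ gives \eqref{eq:joint}.

\emph{(ii) An identity for the score.}
By \eqref{eq:joint}, the density of $T$ with respect to $G_M$ is proportional to
$e^{\Psi(T)}=\int\prod_tq_t^{-N/2}\,d\Lambda$. This function is smooth, and
$\nabla\Psi(T)$ is the traceless part of $-\frac N2\E[\Gamma\mid T]$. Fix $T$ and work
in a basis where $T=\diag(\theta_1,\ldots,\theta_N)$. Invariance under coordinate sign
changes shows that $\E[\Gamma\mid T]$ is diagonal. Hence $\nabla\Psi(T)$ is diagonal,
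with entries
\[
  s_i=\tfrac12\sum_j\E[\Gamma_{jj}-\Gamma_{ii}\mid T].
\]

We evaluate these by the loop-equation method of random matrix theory. For $i\ne j$,
let $\partial$ generate rotations of the frame in the $(i,j)$ plane, so that
$\partial a_{ti}=a_{tj}$ and $\partial a_{tj}=-a_{ti}$. Then
$\partial q_t=2(\theta_i-\theta_j)a_{ti}a_{tj}$. Using $\sum_ta_{ti}a_{tj}=0$, we get
\begin{align*}
  \partial\Gamma_{ij}&=\Gamma_{jj}-\Gamma_{ii}
  -2(\theta_i-\theta_j)\sum_t a_{ti}^2a_{tj}^2/q_t^2,\\
  \partial\log\prod_tq_t^{-N/2}&=-N(\theta_i-\theta_j)\Gamma_{ij}.
\end{align*}
Rotation invariance gives $\int\partial\bigl(\Gamma_{ij}\prod_tq_t^{-N/2}\bigr)d\Lambda=0$,
that is,
\[
  \E[\Gamma_{jj}-\Gamma_{ii}\mid T]=(\theta_i-\theta_j)\,
  \E\Bigl[2\sum_t\frac{a_{ti}^2a_{tj}^2}{q_t^2}+N\Gamma_{ij}^2\Bigm|T\Bigr].
\]
Summing over $j$ yields
\begin{equation}
  s_i=\E\Bigl[\sum_ta_{ti}^2\frac{\theta_i-q_t}{q_t^2}
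  +\frac N2(\theta_i-1)(\Gamma^2)_{ii}-\frac N2\bigl(\Gamma(T-I)\Gamma\bigr)_{ii}\Bigm|T\Bigr].
  \label{eq:loop}
\end{equation}
Since $\tr\{(T-I)\Gamma\}=-\sum_tq_te_t^2$, the definition of $s_i$ also gives
\begin{equation}
  \frac1N\sum_i(\theta_i-1)s_i=\frac12\E\Bigl[\sum_tq_te_t^2\Bigm|T\Bigr].
  \label{eq:close}
\end{equation}

\emph{(iii) Three estimates.}
Each of \eqref{eq:est1}--\eqref{eq:est3} below holds with probability
$1-O(M^{-10})$, with deterministic error bounds.

Write $u_t=x_t/\|x_t\|$ with $X=(x_1,\ldots,x_M)$ standard Gaussian, and let
$\epsilon_M=C\sqrt{\log M/M}$ with $C$ large. The $q_t$ are proportional to
$w_t\|x_t\|^2$ and have average one, and $T=\frac NM\sum_tq_tu_tu_t^\top$. By
(F1)--(F3), $\|T-XX^\top/M\|_\op=O(\epsilon_M)$ and
\begin{equation}
  \max_t|e_t|\le\epsilon_M,\qquad T\in\mathcal K,\qquad\langle(T-I)^2\rangle=c+o(1).
  \label{eq:est1}
\end{equation}
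By \eqref{eq:frame}, both $\sum_te_t^2$ and $\tr\Gamma=\sum_te_t$ are then $O(\log M)$.

Next, $\Pi=\frac NM(a_s^\top a_t)_{s,t}$ is the projector onto the row space of
$X\diag(w)^{1/2}$. It is within $O(\epsilon_M)$ in operator norm of the projector
$\Pi_0$ onto the row space of $X$, which is Haar distributed. With $D=\diag(e_t)$,
\[
  \tr\Gamma^2=(M/N)^2\tr(D\Pi D\Pi)=(M/N)^2\tr(D\Pi_0D\Pi_0)+O(\epsilon_M\log M).
\]
Apply Lemma~\ref{lem:haar} with $n=M$, $A_O=\Pi_0$, and $J=H$ ranging over diagonal
matrices with entries in $[-1,1]$. Uniformity allows the random choice
$J=D/\epsilon_M$, and gives
\begin{equation}
  \tr\Gamma^2=\sum_te_t^2+o(1).
  \label{eq:est2}
\end{equation}

For the last estimate, fix $T\in\mathcal K$ and $H\in\{I,\,T-I\}$. Under $\Lambda$ the
frame can be written as a Haar rotation of an independent frame. Apply
Lemma~\ref{lem:haar} with $n=N$ to all matrices $\sum_te'_ta_ta_t^\top$ with
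$e'\in[-1,1]^M$, and all diagonal $J$ with entries in $[-1,1]$. The frames for which
the conclusion fails have $\Lambda$-measure at most $\exp(-N^{4/3})$.

We transfer this bound to the conditional law of $a$ given $T$. Since $\sum_tq_t=M$, we
always have $\prod_tq_t\le1$, so $e^{\Psi(T)}\ge1$. Where $\max_t|e_t|\le\epsilon_M$,
the conditional density with respect to $\Lambda$ is therefore at most
\[
  \exp\Bigl\{\frac N2\sum_t(q_t-1-\log q_t)\Bigr\}\le\exp(CM\log M).
\]
The exceptional frames with $\max_t|e_t|\le\epsilon_M$ thus have conditional
probability $O(M^{-10})$. For the other frames take $e'=e/\epsilon_M$, use
$\langle\Gamma\rangle=O(\log M/M)$, and maximize over $J$. This gives
\[
  \frac1N\sum_i\bigl|N(\Gamma H\Gamma)_{ii}-\langle H\rangle\tr\Gamma^2\bigr|
  =O(M^{-1/4}\log M).
\]
Each summand is $O(\log M)$, because $\|\Gamma\|_\op\le C\epsilon_M$. Hence
\begin{equation}
  \frac1N\sum_i\bigl|N(\Gamma H\Gamma)_{ii}-\langle H\rangle\tr\Gamma^2\bigr|^2=o(1),
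  \qquad H\in\{I,\,T-I\}.
  \label{eq:est3}
\end{equation}

\emph{(iv) Conclusion.}
Let $\mathcal K'$ be the set of $T\in\mathcal K$ given which
\eqref{eq:est1}--\eqref{eq:est3} hold with conditional probability at least
$1-M^{-5}$. By Markov's inequality, $\PP(T\notin\mathcal K')=O(M^{-5})$. For
$T\in\mathcal K$ we have $q_t\in[\lambda_-,\lambda_+]$, so the integrands in
\eqref{eq:loop} and \eqref{eq:close} are always $O(M)$. The exceptional frames are
therefore negligible in both identities when $T\in\mathcal K'$.

Put $\bar e=\frac12\E[\sum_te_t^2\mid T]$. By \eqref{eq:frame} and \eqref{eq:est1}, the
first term in \eqref{eq:loop} is $(\theta_i-1)M/N+O(\epsilon_M)$. For the other two
terms use \eqref{eq:est2}, \eqref{eq:est3}, $\langle T-I\rangle=0$ and Jensen's
inequality. Uniformly on $\mathcal K'$,
\[
  \frac1N\sum_i\bigl\{s_i-(\theta_i-1)(c^{-1}+\bar e)\bigr\}^2=o(1).
\]
Substitution into \eqref{eq:close} gives
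$\bar e=\langle(T-I)^2\rangle(c^{-1}+\bar e)+o(1)$. Since
$\langle(T-I)^2\rangle=c+o(1)$ and $c<1$, it follows that $\bar e=1/(1-c)+o(1)$. Thus
$c^{-1}+\bar e=2\tau+o(1)$. On $\mathcal K\setminus\mathcal K'$ we have $s_i=O(M)$, so
\[
  \frac1N\,\E\bigl[\mathbf 1\{T\in\mathcal K\}\,\|\nabla\Psi(T)-2\tau(T-I)\|_F^2\bigr]\to0.
\]
Lemma~\ref{lem:score} completes the proof. \qed

\subsection[Accuracy of the conversion]{Accuracy of the conversion (Proposition~\ref{prop:thin})}
\label{app:thin}

The reweighted law of $V$ is invariant under $V\mapsto OV$ for orthogonal $O$. Any
square root of $T$ therefore gives the same output law. By equivariance of Tyler's
estimator, the error of the algorithm depends on neither $\Sigma$ nor the radii, and we
take $\Sigma=I$. The condition $\gamma d\le1/4$ gives $|\beta_j|\le C_dM^{1/4}$.

\emph{(i) A joint tilt.}
Under a law $\PP$, let $Z=(Z_1,Z_2)$ be a standard Gaussian $N\times(m+k)$ matrix. Put
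\[
  S_1=Z_1Z_1^\top/M,\qquad Y=Z_2/\sqrt M,\qquad S=S_1+YY^\top,\qquad V=S^{-1/2}Y.
\]
The matrix $S^{-1/2}Z/\sqrt M$ has uniformly distributed orthonormal rows and is
independent of $S$. So $V$ is a Haar corner independent of $S$. Moreover,
\[
  S^{1/2}(I-VV^\top)S^{1/2}=S_1,\qquad F:=F(V)=Y^\top S_1^{-1}Y.
\]
Let $g=\tau f_2$, and define $\QQ$ by $d\QQ/d\PP\propto e^\Phi$, where
$\Phi=\tr g(S)+\tr f(F)$. Under $\QQ$ the matrices $S$ and $V$ are still independent,
and $V$ has the law used in the algorithm. By Proposition~\ref{prop:tyler}, it suffices
to prove
\begin{equation}
  \TV(\mathrm{Law}_\QQ\sh(S),\,\pi_{M,\tau})\to0,\qquad
  \TV(\mathrm{Law}_\QQ\sh(S_1),\,G_m)\le Ce^{-d/C}+o(1).
  \label{eq:goals}
\end{equation}

\emph{(ii) Rare events stay rare.}
The function $\tr g(S)$ is $C$-Lipschitz in $Z$, since its squared gradient is
$4M^{-1}\tr\{Sg'(S)^2\}$. The function $\tr f_j(F)$ is the sum of
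$f_j(s^2/(1-s^2))$ over the singular values $s$ of $V$, so it is
$C_d\sqrt k$-Lipschitz in $V$. By (F2), independence and Jensen's inequality,
\begin{gather}
  \PP\bigl(|\tr f_j(F)-k\mu_j|>\sqrt M\bigr)\le2e^{-M/C_d},\qquad j\le d,
  \label{eq:trace}\\
  \E_\PP(d\QQ/d\PP)^2\le\E_\PP\,e^{2(\Phi-\E_\PP\Phi)}\le\exp(C_d\sqrt M).
  \label{eq:chi}
\end{gather}
Call an event \emph{negligible} if its $\PP$-probability is at most $C_de^{-M/C_d}$. By
\eqref{eq:chi} and H\"older's inequality, such an event contributes $o(1)$ to the
$\QQ$-expectation of any variable whose fourth $\PP$-moment grows polynomially in $M$.

\emph{(iii) The shape of $S$.}
Write $S=\rho\Theta$ with $\Theta=\sh(S)$. Under $\PP$, $\rho$ is independent of
$\Theta\sim G_M$. The score of the $\QQ$-law of $\Theta$ relative to $G_M$ is therefore
the traceless part of $\E_\QQ[\rho\,g'(\rho\Theta)\mid\Theta]$. Off a negligible event,
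$\Theta\in\mathcal K$ and $|\rho-1|\le M^{-1/2}$, and then
$\rho\,g'(\rho\Theta)=2\tau\rho^2\Theta$. The operator norm of this matrix is always at
most $C\rho$. Lemma~\ref{lem:score} gives the first part of \eqref{eq:goals}.

\emph{(iv) The score of the thinned matrix.}
Now write $S_1=\rho\Theta$ with $\Theta=\sh(S_1)$. Under $\PP$ the variables $\rho$,
$Y$ and $\Theta\sim G_m$ are independent. Put $R=S_1^{-1}$ and
$\Xi=R^{1/2}YY^\top R^{1/2}$, which has the same nonzero eigenvalues as $F$. With $Y$
fixed, the gradient of $\Phi$ in $S_1$ is
\[
  D=g'(S)-R^{1/2}\,\Xi f'(\Xi)\,R^{1/2},\qquad
  \rho\|D\|_\op\le C\rho+C_dM^{1/4}\|\Theta^{-1}\|_\op.
\]
The bound permits differentiation under the expectation. The log-density $\Psi$ of the
$\QQ$-law of $\Theta$ relative to $G_m$ is thus continuously differentiable, and
$\nabla\Psi$ is the traceless part of $\E_\QQ[\rho D\mid\Theta]$.

Let $J=\sqrt N\,\nabla\Psi/\|\nabla\Psi\|_F$, with $J=0$ where the gradient vanishes.
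This is a traceless matrix that depends only on $\Theta$, and $\|J\|_F\le\sqrt N$. By
Jensen's inequality,
\begin{equation}
  N^{-1}\|\nabla\Psi(\Theta)\|_F^2\le\E_\QQ\bigl[\rho^2\langle JD\rangle^2\mid\Theta\bigr].
  \label{eq:dual}
\end{equation}

\emph{(v) Cancellation.}
Let $\mathcal E$ be the event that $\Theta\in\mathcal K$, $\rho\in[1/2,2]$,
$\|Y\|_\op\le3$, and $|\tr f_j(F)-k\mu_j|\le\sqrt M$ for all $j\le d$. Its complement is
negligible by (F1), (F2) and \eqref{eq:trace}. On $\mathcal E$ the spectrum of $R$ lies
in $\mathcal I$ and the cutoff $\chi$ is inactive, so
\begin{equation}
  D=2\tau S_1+2\tau YY^\top-\sum_{j=1}^dj\beta_jR^{1/2}\Xi^jR^{1/2},\qquad
  \bigl|M^{-1}\tr\Xi^j-\phi\mu_j\bigr|\le M^{-1/2}.
  \label{eq:D}
\end{equation}

Given $S_1$, the $k$ columns of $R^{1/2}Y$ are i.i.d.\ $N(0,R/M)$ under $\PP$. Gaussian
integration by parts in the leftmost factor of $\Xi^j$ gives
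\[
  \E_\PP[\Xi^j\mid S_1]=R\;\E_\PP\Bigl[\frac{k+j-1}M\,\Xi^{j-1}
  +\sum_{l=1}^{j-1}\frac{\tr\Xi^l}M\,\Xi^{j-1-l}\Bigm|S_1\Bigr].
\]
By Markov's inequality, $\PP(\mathcal E^c\mid S_1)\le e^{-M/C_d}$ outside a negligible
set of $S_1$. For the remaining $S_1$, the norm $\|R\|_\op$ is bounded and
$\|\Xi\|_\op$ has bounded conditional moments of every order. Induction on $j$, using
\eqref{eq:D} and \eqref{eq:P}, then gives
\[
  \bigl\|\E_\PP[\Xi^j\mid S_1]-P_j(\phi R)\bigr\|_\op\le C_dM^{-1/2},\qquad j\le d.
\]

For the same $S_1$, the map $Y\mapsto\langle JR^{1/2}\Xi^jR^{1/2}\rangle$ is
$C_dN^{-1/2}$-Lipschitz on the convex set $\{\|Y\|_\op\le3\}$. Replace it by a globally
Lipschitz extension from that set, which changes its mean by an exponentially small
amount. The entries of $Y$ have variance $1/M$, so (F2) shows that, off a negligible
event,
\[
  \bigl|\langle JR^{1/2}\{\Xi^j-P_j(\phi R)\}R^{1/2}\rangle\bigr|\le C_dM^{-1/2},
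  \qquad j\le d.
\]
On $\mathcal E$ we also have $|\langle JYY^\top\rangle|\le9\sqrt{k/N}$. Insert these
bounds into \eqref{eq:D}, and use \eqref{eq:f} and \eqref{eq:approx}. Off a negligible
event,
\[
  |\langle JD\rangle|\le\|2\tau R^{-1}-R\,h_d(R)\|_\op+C\sqrt{k/N}+C_dM^{-1/4}
  \le Ce^{-d/C}+o(1).
\]

By step (ii) and \eqref{eq:dual},
\[
  N^{-1}\E_\QQ\bigl[\mathbf 1\{\Theta\in\mathcal K\}\|\nabla\Psi\|_F^2\bigr]
  \le Ce^{-2d/C}+o(1),\qquad \QQ(\Theta\notin\mathcal K)\to0.
\]
Apply Lemma~\ref{lem:score} with $b=0$. Since
$\TV(\pi_{m,0},G_m)=G_m(\mathcal K^c)\to0$, the second part of \eqref{eq:goals}
follows. \qed

\subsection[The Gaussian residual]{The Gaussian residual (Lemma~\ref{lem:clusters})}
\label{app:clusters}

Let $X_1$ contain the first $m$ vectors $x_t$ and $X_2$ the last $k$. The matrices
$Z_i=\Omega^{1/2}X_i$ are standard Gaussian and independent of $\Omega$. We have
$\log\det W_1=\log\det(Z_1Z_1^\top/M)-\log\det\Omega$. By Bartlett's decomposition,
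each term is a constant plus a sum of $N$ independent logarithms of chi-square
variables with at least $m-N+1$ degrees of freedom. Its variance is therefore bounded,
and $\widetilde{\Theta^0}=\{1+O_p(1/M)\}W_1$.

Since $W_1\preceq I+W$, the residual $B(\Theta^0)$ is within $O_p(1/M)$ in operator
norm of $(I+W)^{-1/2}(I+W_1)(I+W)^{-1/2}$. That matrix has $N-k$ unit eigenvalues. Its
other eigenvalues are those of $(I_k+F_0)^{-1}$, where
\[
  F_0=X_2^\top(MI+X_1X_1^\top)^{-1}X_2=Z_2^\top A^{-1}Z_2,\qquad
  A=M\Omega+Z_1Z_1^\top.
\]
Here $A\sim W_N(M+m,I)$ is independent of $Z_2$, and $\|A^{-1}\|_\op=O_p(1/M)$ by (F1).
Each diagonal entry of $A^{-1}$ is an inverse chi-square variable with $M+m-N+1$
degrees of freedom, so
\[
  \tr A^{-1}=\frac N{2M-N}+O_p(k/M+M^{-1/2}).
\]
Bernstein's inequality for weighted chi-square sums, applied on a $1/4$-net of the unit
sphere of $\R^k$ with at most $9^k$ points, gives
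\[
  \|F_0-(\tr A^{-1})I_k\|_\op=O_p\bigl(\sqrt{Nk}\,\|A^{-1}\|_\op\bigr)=O_p(\sqrt{k/M}).
\]
Since $\{1+N/(2M-N)\}^{-1}=b_*$, Weyl's inequality completes the proof. \qed

\subsection[The residual of an arbitrary rule]{The residual of an arbitrary rule (Lemma~\ref{lem:spread})}
\label{app:spread}

We isolate a part of the Gaussian sample that the Student returns do not reveal, and
then resample it. Put
\[
  1+\zeta_t=\frac{x_t^\top\Omega x_t+\omega_t}{N+\nu},\qquad
  y_t=\frac{x_t}{\sqrt{1+\zeta_t}}.
\]
The sum of independent chi-square variables is independent of their ratio. The
$\zeta_t$ are therefore i.i.d.\ with the law of $\chi^2_{N+\nu}/(N+\nu)-1$, and are
independent of $(\Omega,y_1,\ldots,y_M)$. Moreover,
\[
  r_t=y_t\bigl\{\nu/(N+\nu-y_t^\top\Omega y_t)\bigr\}^{1/2}.
\]
So the $\zeta_t$ are independent of $\mathcal F=\sigma(\Omega,y_1,\ldots,y_M,\Theta)$.

Let $(\zeta'_t)$ be an independent copy of $(\zeta_t)$, and put
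$W'=M^{-1}\sum_t(1+\zeta'_t)y_ty_t^\top$. Given $\mathcal F$, the matrices $W$ and $W'$
are i.i.d. Their difference is
\[
  \Delta=W-W'=\frac1M\sum_td_ty_ty_t^\top,\qquad d_t=\zeta_t-\zeta'_t.
\]
We have $M\E d_t^2=4M/(N+\nu)\ge2$, and $\sqrt M\,d_t$ has bounded moments of every
order. By (F1) and Chebyshev's inequality, with probability tending to one,
\[
  \Bigl\|\frac1M\sum_ty_ty_t^\top\Bigr\|_\op\le C,\qquad
  \min_t\|y_t\|^2\ge\frac MC,\qquad
  \sum_td_t^2\ge1,\qquad\sum_td_t^4\le\frac CM.
\]
On this event $\tr\Delta^4\le C\sum_td_t^4\le C/M$. In
$\tr\Delta^2=\sum_{s,t}d_sd_t(y_s^\top y_t/M)^2$, the diagonal terms sum to at least
$1/C$. Given $y_t$ satisfying the first bound, the off-diagonal sum has mean zero and
variance at most $CM^{-2}\sum_{s\ne t}(y_s^\top y_t/M)^4\le C/M$. Hence
$\tr\Delta^2\ge c_1$ with probability tending to one, for some $c_1=c_1(c)>0$.

Eigenvalues of $\Delta$ whose squares are below $c_1/(2M)$ contribute at most $c_1/2$
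to $\tr\Delta^2$. By Cauchy--Schwarz and the bound on $\tr\Delta^4$, the other
eigenvalues number at least $M/C$. Write $s_j(\cdot)$ for the $j$th largest singular
value. For some $\epsilon_1=\epsilon_1(c)>0$ and $j=\lceil\epsilon_1M\rceil$, we
conclude that
\[
  \PP\bigl\{s_{2j-1}(\Delta)<2\epsilon_1M^{-1/2}\bigr\}\to0.
\]

Let $\mathcal B=\{s_j(\widetilde\Theta-W)<\epsilon_1M^{-1/2}\}$, and let $\mathcal B'$ be
the same event for $W'$. Weyl's inequality gives
$s_{2j-1}(\Delta)\le s_j(\widetilde\Theta-W)+s_j(\widetilde\Theta-W')$. Therefore
\[
  \PP(\mathcal B)^2\le\E\bigl[\PP(\mathcal B\mid\mathcal F)^2\bigr]
  =\PP(\mathcal B\cap\mathcal B')\to0,
\]
at a rate that does not depend on the rule. Finally,
$s_j(B(\Theta)-I)\ge s_j(\widetilde\Theta-W)/\|I+W\|_\op$, and $\|I+W\|_\op\le C$ with
probability tending to one. \qed

\subsection[Unbiased trace estimation]{Unbiased trace estimation (Lemma~\ref{lem:cycles})}
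\label{app:cycles}

Let $n=2M$. The spectrum of $S_*B$ has the law of the spectrum of
$n^{-1}\sum_{i\le n}v_iv_i^\top$, with $v_i$ i.i.d.\ $N(0,B)$. We may take $B$ diagonal.
Write $(n)_j=n(n-1)\cdots(n-j+1)$, and put $U_0=N$ and
\[
  U_j=\frac1{(n)_j}\sum_{i_1,\ldots,i_j\ \mathrm{distinct}}
  \tr\bigl(v_{i_1}v_{i_1}^\top\cdots v_{i_j}v_{i_j}^\top\bigr).
\]
Then $\E U_j=\tr B^j$, and $U_j$ is a function of the Gram matrix $(v_i^\top v_{i'})$.
Given its spectrum, the Gram matrix is a Haar conjugate of a diagonal matrix, whatever
$B$ is. For $p(b)=\sum_jp_jb^j$, the statistic
\[
  \widehat p=\E\Bigl[\sum_jp_jU_j\Bigm|\text{spectrum}\Bigr]
\]
is thus unbiased and does not depend on $B$. It remains to show that
$\mathrm{Var}\,U_j\le C^j$.

Expand $v_iv_i^\top=B+E_i$. Then $U_j-\tr B^j$ is a sum of $2^j-1$ terms of the form
\[
  \frac1{(n)_l}\sum_{i_1,\ldots,i_l\ \mathrm{distinct}}h(i_1,\ldots,i_l),\qquad
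  h(i_1,\ldots,i_l)=\tr\bigl(E_{i_1}B^{n_1}\cdots E_{i_l}B^{n_l}\bigr),
\]
with $l\ge1$ and $l+n_1+\cdots+n_l=j$. The $E_i$ are independent and centered, so such a
term has second moment
\[
  \frac1{(n)_l}\sum_\pi\E\bigl[h(1,\ldots,l)\,h(\pi(1),\ldots,\pi(l))\bigr],
\]
where $\pi$ runs over the permutations of $\{1,\ldots,l\}$.

Write each trace as a sum over $l$ coordinate indices, one between each pair of
cyclically consecutive factors $E_i$. Since
$\E(E_i)_{ab}(E_i)_{a'b'}=B_{aa'}B_{bb'}+B_{ab'}B_{ba'}$, each $\pi$ produces $2^l$
patterns of identifications among the $2l$ indices. Every class of identified indices
contains an index from each trace, so there are at most $l$ classes. If there are
exactly $l$, each index of the first trace is matched with a single index of the
second. Factors that are adjacent in the first trace must then be adjacent in the
second, which is true for at most $2l$ permutations. Each assignment of values to the
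classes contributes at most $48^{2j}$. As $2N\le n$, the second moment is at most
\[
  \frac{2^l\,48^{2j}\,(2lN^l+l!\,N^{l-1})}{(n)_l}\le3j\cdot48^{2j}
\]
for $M$ large in terms of $j$. The standard deviation of $U_j$ is therefore at most
$\sqrt{3j}\,96^j$. \qed

\end{document}
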